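\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}
\newcommand{\C}{\mathbb C}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\title{Schur decomposition with logarithmic precision\\ by inverse iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can a Schur decomposition be computed with logarithmic precision without ever splitting the matrix? We show that it can, and obtain a short proof of a theorem of Colbrook. Given a complex matrix $A$ of order $n$ with $\|A\|_2\le1$, a randomised floating-point algorithm finds $Q$ and an upper triangular $T$ such that $\|A-QTQ^*\|_2\le\delta$ and $\|Q^*Q-I\|_2\le\delta$ with probability at least $1-p$. It works with $O(\log(n/(\delta p)))$ mantissa bits and always stops within $O(n^3\log^2(n/(\delta p)))$ operations. We perturb each entry by a random point of a finite grid. Counting zeros of the discriminant and applying Cauchy's estimate then controls both the eigenvectors and the eigenvalue gap. After one Hessenberg reduction, we locate the eigenvalues by subdividing a square, with inverse iteration deciding which pieces to keep. One further solve for each eigenvalue and one QR factorisation give the Schur basis. The proof uses only textbook results.
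\end{abstract}

\section{Introduction}\label{sec:intro}

If a matrix has a basis of eigenvectors, then orthonormalising that basis brings the matrix to upper triangular form. This is the most direct construction of a Schur decomposition. Can it be carried out in low precision and in nearly cubic time? There are two obstacles. The eigenvectors may be nearly dependent, or may fail to span the space, and the eigenvalues have to be found first.

Problem~3.3 of the Simons workshop report \cite{Amsel} asks for a Schur or diagonalisation algorithm with backward error $\delta$ that uses $O(\log(n/\delta))$ bits and runs in cubic time up to logarithmic factors. Colbrook \cite{ColbrookSchur} gave a solution by spectral divide and conquer with the matrix sign function. We prove the same theorem, in the same model, by the direct construction.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X^*$ for the adjoint and $e_k$ for the $k$th coordinate vector. The condition number of an invertible $X$ is $\kappa_2(X)=\|X\|\|X^{-1}\|$. If $X$ has eigenvalues $\lambda_1,\ldots,\lambda_n$, then $\gap(X)=\min_{i\ne j}|\lambda_i-\lambda_j|$, read as $+\infty$ when $n=1$.

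The model of arithmetic is that of \cite{ColbrookSchur}. Each real operation, square roots included, is rounded to the nearest number with a $b$-bit mantissa, so its relative error is at most $u=2^{-b}$. There is no overflow or underflow. A complex number is a pair of reals. We call a number \emph{stored} if it is representable, and write $\fl(\cdot)$ for a computed value. An operation, a comparison and an unbiased random bit each have unit cost. The numbers $\delta$ and $p$ are given exactly and serve only to choose parameters.

\begin{theorem}[Colbrook {\cite[Theorem~1.1]{ColbrookSchur}}]\label{thm:main}
There exist a universal constant $C$ and a randomised floating-point algorithm such that the following holds for all $n\ge1$, all $A\in\C^{n\times n}$ with $\|A\|\le1$, and all $\delta,p\in(0,1/2)$. The algorithm works with at most $C\log(n/(\delta p))$ mantissa bits per real component. On every execution it performs at most
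\[
 Cn^3\log^2(n/(\delta p))
\]
operations and outputs stored matrices $Q,T\in\C^{n\times n}$, where $T$ is exactly upper triangular. With probability at least $1-p$, the output satisfies both
\begin{equation}\label{eq:target}
 \|A-QTQ^*\|\le\delta\qquad\text{and}\qquad\|Q^*Q-I\|\le\delta.
\end{equation}
\end{theorem}

The input may be defective, and its entries need not be stored numbers. The products in \eqref{eq:target} are exact, and $A$ is the matrix before rounding.

\subsection{Perturbation, inverse iteration and subdivision of the plane}
We first replace $A$ by $M=A+G$, where the entries of $G$ are drawn from a short, evenly spaced grid. As a function of one entry, the discriminant of the characteristic polynomial has degree at most $n^2$. Its zeros are therefore far from most grid points, and with high probability no small complex change of a single entry of $M$ makes two eigenvalues collide. The eigenvalues are then bounded holomorphic functions of that entry on a disc, and so are the square roots of their differences. Cauchy's estimate for the former bounds the spectral projectors. Cauchy's estimate for the latter bounds the gap from below.

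The matrix $M$ is never changed again. Once it is in Hessenberg form, a system with matrix $M-zI$ costs $O(n^2)$ operations. To decide whether $z$ is within about $s$ of the spectrum, we apply $2s(M-zI)^{-1}$ repeatedly to a fixed random vector and watch for growth. We do not need the computed iterates to be close to the exact ones. The residual of each solve is enough to show that they grow when $z$ is near an eigenvalue and stay bounded when it is not.

This test locates the spectrum by repeated quartering of a square. There are logarithmically many levels, $O(n)$ squares survive at each level, and each test takes logarithmically many solves. This accounts for the work in Theorem~\ref{thm:main}. We finish by computing the eigenvectors and orthonormalising them.

Section~\ref{sec:kernels} describes the solver, and Section~\ref{sec:random} fixes the parameters and regularises the input. The test is analysed in Section~\ref{sec:test}, and the algorithm is stated in Section~\ref{sec:algorithm}. Section~\ref{sec:schur} bounds the backward error, and Section~\ref{sec:completion} counts bits and operations.

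\subsection{Relation to earlier work}
Banks, Garza-Vargas, Kulkarni, and Srivastava \cite{BGVKS} showed that a small complex Gaussian perturbation gives polynomial bounds on the eigenvector condition number and the reciprocal gap, and based a diagonalisation algorithm on this fact. Colbrook \cite{ColbrookSchur} starts from their theorem. His proof then analyses a finite Gaussian sampler, the rounding errors of the Newton sign iteration, a random grid of cuts, randomised range extraction, and the conditioning of the perturbed diagonal blocks at every level. We keep the plan of perturbing first, but need neither the Gaussian theorem nor any of these later steps. For regularisation by real perturbations with a density, see \cite{BGVKSreal,JSS}.

The closest algorithm for general matrices is that of Banks, Garza-Vargas, and Srivastava \cite{BGVS}. They estimate the distance from a shift to the spectrum by logarithmically many steps of inverse iteration on a Hessenberg matrix, and our test is a version of that idea. They find one eigenvalue at a time, deflate, and recompute the Hessenberg form. Their operation count consequently contains a term $n^4$, and their analysis uses $O(\log^2(n/(\delta p)))$ bits. Quartering squares with an exclusion test is Weyl's method for polynomial roots \cite{Weyl}; see Pan \cite{Pan} for its later development. Spectral indicator methods \cite{HSY} apply such subdivision to matrices. For symmetric matrices, Liu, Nguyen, and Yang \cite[Section~7]{LNY} combine a random perturbation, subdivision of an interval and the shifted inverse power method, so our search is a non-normal counterpart of theirs. Obtaining an eigenvector from a single solve, and replacing a zero pivot by a tiny number, are classical devices \cite{Wilkinson,Ipsen}.

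Wilkinson \cite{Wilkinson72} showed that a matrix with an ill-conditioned eigenvalue is near a matrix with a multiple eigenvalue. Demmel \cite{Demmel} bounded the probability of lying near such an algebraic set in terms of its degree. In work on deterministic regularisation in exact arithmetic, Colbrook \cite[Lemma~2.1]{ColbrookReg} used branched coverings and Koebe's theorem to show that sensitive eigenvalues force zeros of the discriminant along a rank-one pencil. That lemma could also supply the deterministic part of Lemma~\ref{lem:regular} below. We need only the case of a disc without zeros, which we treat directly by Cauchy's estimate. Our contribution is this short argument for a discrete perturbation, together with the rounding analysis that lets the classical ingredients above prove Theorem~\ref{thm:main}.

\section{Arithmetic and shifted systems}\label{sec:kernels}
We use five standard rounding-error bounds. There is a universal constant $c\ge4$ such that the following hold for stored complex data of order $n$ whenever $q=cn^3u\le1/64$. The passage from real to complex arithmetic changes only $c$ \cite[Section~3.6]{Higham}.
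\begin{enumerate}
\item[(K1)] Matrix--matrix and matrix--vector products satisfy $\|\fl(XY)-XY\|\le q\|X\|\|Y\|$ \cite[Section~3.5]{Higham}.
\item[(K2)] Householder reduction of $X$ gives, in $O(n^3)$ operations, an upper Hessenberg $H$ and a matrix $\widehat U$ such that $\|UHU^*-X\|\le q\|X\|$ and $\|\widehat U-U\|\le q$ for some unitary $U$ \cite[Chapters~3 and~6]{Wilkinson}.
\item[(K3)] Householder QR of $Y$ gives, in $O(n^3)$ operations, an upper triangular $R$ and a matrix $Q$ such that, for some unitary $Z$, we have $\|Q-Z\|\le q$ and $\|(ZR-Y)e_i\|\le q\|Ye_i\|$ for every $i$ \cite[Theorem~19.4 and the discussion after it]{Higham}.
\item[(K4)] For an upper Hessenberg $X$ and a vector $x$, a sweep of $n-1$ Givens rotations gives, in $O(n^2)$ operations, an upper triangular $R$ and a vector $x'$ such that $\|R-JX\|\le q\|X\|$ and $\|x'-Jx\|\le q\|x\|$ for some unitary $J$ \cite[Section~19.6]{Higham}.
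\item[(K5)] For an upper triangular $R$ with nonzero diagonal entries and a vector $x$, back substitution gives, in $O(n^2)$ operations, a vector $y$ with $\|Ry-x\|\le q\|R\|\|y\|$ \cite[Theorem~8.5]{Higham}.
\end{enumerate}
A reflection or rotation is skipped when the entries it should eliminate are already zero. None of these bounds involves a condition number.

Let $\widehat M$ be a stored approximation to a matrix $M$. Apply (K2) to $\widehat M$ once, and keep $H$ and $\widehat U$. For a stored shift $z$ and a stored vector $x$, the routine $\Solve(z,x)$ applies (K4) to $\fl(H-zI)$ and $\fl(\widehat U^*x)$, obtaining $R$ and $x'$. It replaces each zero diagonal entry of $R$ by $u$, solves $Ry'=x'$ by back substitution, and returns $y=\fl(\widehat Uy')$. The routine is always defined and costs $O(n^2)$ operations. The next bound holds even when $z$ is an eigenvalue.

\begin{lemma}[Residual of a shifted solve]\label{lem:solve}
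There is a universal integer $C_0\ge64c$ with the following property. Suppose that $C_0n^3u\le\varepsilon\le1$, $\|M\|\le2$, $\|\widehat M-M\|\le q$ and $|z|\le3$. Then $y=\Solve(z,x)$ satisfies
\begin{equation}\label{eq:solve}
 \|(M-zI)y-x\|\le\varepsilon\|y\|.
\end{equation}
\end{lemma}
\begin{proof}
Here $O(a)$ denotes a term whose norm is at most a universal multiple of $a$. Rounding the shift and replacing zero pivots each change a matrix by $O(u)$. Hence (K1), (K2) and (K4) give
\[
 R=JU^*(M-zI)U+O(q),\qquad x'=JU^*x+O(q\|x\|),\qquad \|y-Uy'\|\le3q\|y'\|.
\]
In particular $\|y'\|\le2\|y\|$. By (K5), $Ry'-x'=O(q\|y'\|)$. Multiplying by $UJ^*$, we obtain
\[
 \|(M-zI)y-x\|\le C_1q(\|x\|+\|y\|)
\]
with $C_1$ universal. Choose $C_0\ge\max\{64,7C_1\}c$, so that $C_1q\le\varepsilon/7\le1/7$. Since $\|M-zI\|\le5$, the last display implies $\|x\|\le6\|y\|$. Substituting this back proves \eqref{eq:solve}.
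\end{proof}

\section{Parameter selection and discrete regularisation}\label{sec:random}
Let $N$ be the least power of two with $N\ge C_0n^4/(\delta p)$, and set
\begin{equation}\label{eq:parameters}
 K=N^5,\qquad \tau=K^{-7},\qquad \varepsilon=K^{-12},\qquad u=K^{-13},\qquad D=\log_2(4/\tau).
\end{equation}
Here $K$ will bound the conditioning, $\tau$ is the side of the smallest squares, and $D$ is both the number of levels and the length of a test. We have $K\ge N\ge128n^4/\delta$, which we use freely to absorb constants and powers of $n$. Also $q\le C_0n^3u\le\varepsilon$.

Draw the entries of a matrix $G$ of order $n$ and of a vector $g$ of length $n$ independently and uniformly from
\[
 S=\{j/N^2:\ j=0,1,\ldots,N-1\}.
\]
Each entry takes $\log_2N$ random bits and is stored exactly. Let $M=A+G$ be the exact sum. Let $\widehat M$ be the result of rounding $A$ and then adding $G$ in floating point. Passing through the Frobenius norm, we have on every execution
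\begin{equation}\label{eq:sizes}
 \|G\|\le n/N\le\delta/4,\qquad \|g\|\le1,\qquad \|M\|\le9/8,\qquad \|\widehat M-M\|\le4\sqrt n\,u\le q.
\end{equation}
Thus Lemma~\ref{lem:solve} applies. All spectral quantities below belong to the exact matrix $M$.

\begin{lemma}[Regularisation on a grid]\label{lem:regular}
With probability at least $1-p$, we can write $M=V\Lambda V^{-1}$, where $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$, the columns $v_i$ of $V$ are unit vectors, and
\begin{equation}\label{eq:good}
 \kappa_2(V)\le K,\qquad \gap(M)\ge1/K,\qquad |w_i^*g|\ge1/K\quad(1\le i\le n).
\end{equation}
Here $w_i^*$ denotes the $i$th row of $V^{-1}$.
\end{lemma}
\begin{proof}
Let $\rho=1/(2N^2)$ be half the spacing of $S$. We first show that, outside an event of probability at most $2n^4/N$,
\begin{equation}\label{eq:nocollision}
 M+te_ke_l^*\ \text{ has simple spectrum for all $k,l$ and all $t\in\C$ with $|t|<\rho$.}
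\end{equation}
The discriminant $\disc(X)=\prod_{i<j}(\lambda_i(X)-\lambda_j(X))^2$ is a nonzero polynomial of degree $n(n-1)$ in the entries of $X$. By the Schwartz--Zippel lemma \cite{Schwartz}, a nonzero polynomial of degree $d$ vanishes with probability at most $d/|S|$ when its variables are drawn independently and uniformly from $S$. So $\disc(M)=0$ has probability at most $n^2/N$. Now fix $k,l$ and all entries of $G$ except $G_{kl}$, and regard $\disc(M)$ as a polynomial in $G_{kl}$. If it is the zero polynomial, we are in the event just counted. Otherwise it has at most $n^2$ complex zeros, and each is at distance less than $\rho$ from at most one point of $S$. The probability that $G_{kl}$ is such a point is at most $n^2/N$. Summing over $k,l$ proves the claim.

Assume \eqref{eq:nocollision}, and diagonalise $M$ with unit eigenvectors. Let $P_i=v_iw_i^*$, and fix $k,l$. The disc $|t|<\rho$ is simply connected, so the simple eigenvalues of $M+te_ke_l^*$ form holomorphic functions $\lambda_i(t)$ on it, with $\lambda_i(0)=\lambda_i$. They satisfy $|\lambda_i(t)|\le\|M\|+\rho\le2$, and the first-order perturbation formula gives
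\[
 \lambda_i'(0)=w_i^*e_ke_l^*v_i=(P_i)_{lk}.
\]
By Cauchy's estimate, a holomorphic function bounded by $2$ on this disc has derivative at most $2/\rho=4N^2$ in modulus at the centre. Hence every entry of $P_i$ has modulus at most $4N^2$, and $\|w_i\|=\|P_i\|_F\le4nN^2$. It follows that
\[
 \kappa_2(V)\le\|V\|_F\|V^{-1}\|_F\le4n^2N^2\le K.
\]

For $i\ne j$, the function $\lambda_i(t)-\lambda_j(t)$ has no zero in the disc. It therefore equals $\varphi(t)^2$ for a holomorphic $\varphi$, and $|\varphi|\le2$. The same estimate gives
\[
 |(P_i-P_j)_{lk}|=2|\varphi(0)||\varphi'(0)|\le8N^2|\lambda_i-\lambda_j|^{1/2}.
\]
This holds for all $k,l$. Since $(P_i-P_j)v_i=v_i$, we get $1\le\|P_i-P_j\|_F\le8nN^2|\lambda_i-\lambda_j|^{1/2}$. Thus $\gap(M)\ge1/(64n^2N^4)\ge1/K$.

Finally, fix $G$ and $i$. Because $w_i^*v_i=1$, some entry of $w_i$ has modulus at least $n^{-1/2}$. Let the corresponding entry of $g$ run through $S$, with the other entries fixed. The resulting values of $w_i^*g$ are at least $n^{-1/2}N^{-2}\ge2/K$ apart, so at most one of them has modulus below $1/K$. The total failure probability is at most $2n^4/N+n/N\le p$.
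\end{proof}

No further randomness is used. In Sections~\ref{sec:test}--\ref{sec:schur} we shall often use that \eqref{eq:good} and $1\le\|V\|\le\sqrt n$ imply $\|w_i\|\le\|V^{-1}\|\le K$.

\section{A stable test for nearby eigenvalues}\label{sec:test}
Let $z$ be stored with $|z|\le3$, and let $s\ge\tau$ be a power of two. The routine $\Test(z,s)$ computes
\[
 x_0=g,\qquad x_{j+1}=\Solve(z,2sx_j)\quad(0\le j<D).
\]
It \emph{accepts} as soon as an entry of an iterate has real or imaginary part larger than $K$ in modulus. If this never happens, it \emph{rejects}. The scaling by $2s$ and the comparisons are exact.

\begin{lemma}[Growth and distance to the spectrum]\label{lem:test}
Assume \eqref{eq:good}. If $|\lambda_i-z|\le s$ for some $i$, then $\Test(z,s)$ accepts. If $|\lambda_i-z|\ge4s$ for all $i$, then it rejects.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:solve}, the computed iterates satisfy
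\begin{equation}\label{eq:recurrence}
 (M-zI)x_{j+1}=2sx_j+f_j,\qquad\|f_j\|\le\varepsilon\|x_{j+1}\|.
\end{equation}
Suppose that $|\lambda_i-z|\le s$ and that the test rejects. Then $\|x_j\|\le\sqrt{2n}\,K\le K^2$ for all $j\le D$, so the numbers $a_j=|w_i^*x_j|$ are at most $K^3$. Multiplying \eqref{eq:recurrence} by $w_i^*$ gives $2sa_j\le sa_{j+1}+\varepsilon K^3$. Dividing by $2s$ and iterating,
\[
 |w_i^*g|=a_0\le2^{-D}K^3+\varepsilon K^3/s\le2K^{-2}.
\]
This contradicts \eqref{eq:good}.

Suppose instead that $|\lambda_i-z|\ge4s$ for all $i$. Multiplying \eqref{eq:recurrence} by $V^{-1}$ gives
\[
 4s\|V^{-1}x_{j+1}\|\le2s\|V^{-1}x_j\|+\varepsilon\kappa_2(V)\|V^{-1}x_{j+1}\|.
\]
Since $\varepsilon K\le2s$, the sequence $\|V^{-1}x_j\|$ is nonincreasing. Hence $\|x_j\|\le\kappa_2(V)\|g\|\le K$ for every $j$, and the test rejects.
\end{proof}

\section{Subdivision of the plane by levels}\label{sec:algorithm}
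The square $[-2,2]+\mathrm i[-2,2]$ contains the spectrum of $M$. At level $\ell$ it is divided into closed squares of side $4\cdot2^{-\ell}$, so the side at level $D$ is $\tau$. Algorithm~\ref{alg:schur} keeps a list $L$ of the centres of those squares that have survived so far. We call two centres \emph{close} if their real parts and their imaginary parts both differ by less than $8\tau$.

\begin{algorithm}[ht]
\caption{Schur decomposition by inverse iteration.}
\label{alg:schur}
\begin{tabbing}
\hspace{1.8em}\=\hspace{1.4em}\=\kill
\textbf{procedure} \textsc{Schur}$(A,\delta,p)$\\
1.\>Choose the parameters \eqref{eq:parameters}, draw $G$ and $g$, and form $\widehat M$.\\
2.\>Reduce $\widehat M$ to Hessenberg form for use in \Solve, and set $L\leftarrow\{0\}$.\\
3.\>\textbf{for} $\ell=1,\ldots,D$, with $s=4\cdot2^{-\ell}$, \textbf{do}\\
\>\>Replace each $z\in L$ by the four points $z+(\pm1\pm\mathrm i)s/2$.\\
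\>\>Delete each $z\in L$ for which $\Test(z,s)$ rejects.\\
\>\>\textbf{if} $|L|>64n$ \textbf{then return} $(I,0)$.\\
4.\>Scan $L$, selecting each point that is not close to one already selected.\\
\>\textbf{if} the number selected is not $n$ \textbf{then return} $(I,0)$.\\
5.\>For the selected points $z_1,\ldots,z_n$, compute $y_i=\Solve(z_i,g)$.\\
6.\>Compute the Householder QR basis $Q$ of $Y=[y_1,\ldots,y_n]$.\\
7.\>\textbf{return} $(Q,T)$, where $T$ is the upper triangular part of $\fl(Q^*\widehat MQ)$.
\end{tabbing}
\end{algorithm}

The coordinates of every centre are integer multiples of $\tau/2$ in $(-2,2)$. They and their differences need at most $D+1\le b$ mantissa bits, so they are computed exactly. Every centre also satisfies $|z|\le3$.

\begin{proposition}[Location of the spectrum]\label{prop:locate}
Assume \eqref{eq:good}. Then Algorithm~\ref{alg:schur} reaches step~5, and the eigenvalues can be numbered so that $|z_i-\lambda_i|<4\tau$ for every $i$.
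\end{proposition}
\begin{proof}
Every point of a square of side $s$ is within $s$ of its centre. By Lemma~\ref{lem:test} and induction, each eigenvalue lies in a surviving square at every level. By the same lemma, each surviving centre is at distance less than $4s$ from an eigenvalue. The centres lie on a square lattice of spacing $s$, and an open disc of radius $4s$ contains at most $8^2$ lattice points. So at most $64n$ centres survive, and step~3 is completed.

After level $D$, assign each point of $L$ to an eigenvalue at distance less than $4\tau$. This eigenvalue is unique because $8\tau<1/K$, and every eigenvalue receives at least one point. Points assigned to the same eigenvalue are close. Points assigned to different eigenvalues are more than $1/K-8\tau>8\sqrt2\,\tau$ apart, so they are not close. Step~4 therefore selects exactly one point for each eigenvalue.
\end{proof}

\section{From approximate eigenvalues to a Schur form}\label{sec:schur}
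Let $Z$ and $R$ be the unitary and triangular matrices that (K3) associates with step~6. We show that $Z$ is an exact Schur basis for a matrix near $M$. The vectors $y_i$ may have very different lengths, but this is harmless because (K3) bounds the error column by column.

\begin{lemma}[An exact Schur basis]\label{lem:basis}
Assume \eqref{eq:good}. There is a matrix $M'$ such that $\|M-M'\|\le8/K$ and $Z^*M'Z$ is upper triangular.
\end{lemma}
\begin{proof}
Let $\widetilde y_i=ZRe_i$, so that $\|\widetilde y_i-y_i\|\le\varepsilon\|y_i\|$. By Lemma~\ref{lem:solve}, Proposition~\ref{prop:locate} and $\|M-\lambda_iI\|\le4$,
\[
 (M-\lambda_iI)\widetilde y_i=g+f_i,\qquad
 \|f_i\|\le(\varepsilon+4\tau+4\varepsilon)\|y_i\|\le5\tau\|\widetilde y_i\|.
\]
The row $w_i^*$ annihilates the left-hand side, so $1/K\le|w_i^*g|=|w_i^*f_i|\le5K\tau\|\widetilde y_i\|$. Thus $\widetilde y_i\ne0$ and $\|g\|\le1\le5K^2\tau\|\widetilde y_i\|$. The unit vector $x_i=\widetilde y_i/\|\widetilde y_i\|$ therefore satisfies
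\[
 \|(M-\lambda_iI)x_i\|\le10K^2\tau=10K^{-5}.
\]
Expand it in the eigenbasis as $x_i=\alpha_iv_i+Vd_i$, where the $i$th entry of $d_i$ is zero. Then $(\Lambda-\lambda_iI)d_i=V^{-1}(M-\lambda_iI)x_i$, and the bounds on the gap and on $V^{-1}$ give $\|d_i\|\le10K^{-3}$. Hence $\|Vd_i\|\le10\sqrt n\,K^{-3}\le1/2$, and so $|\alpha_i|\ge1/2$.

The matrix with columns $x_i/\alpha_i$ is consequently $V+F$, where $\|F\|\le20nK^{-3}\le K^{-2}$. It is invertible, with $\|(V+F)^{-1}\|\le2K$. It is also obtained from $ZR$ by scaling columns, so $V+F=ZR'$ with $R'$ upper triangular. Set $M'=(V+F)\Lambda(V+F)^{-1}$. Then $Z^*M'Z=R'\Lambda(R')^{-1}$ is upper triangular, and $MV=V\Lambda$ gives
\[
 \|M-M'\|=\|(MF-F\Lambda)(V+F)^{-1}\|\le4K^{-2}\cdot2K=8/K.\qedhere
\]
\end{proof}

\begin{proposition}[Backward error]\label{prop:error}
Assume \eqref{eq:good}. Then the output of Algorithm~\ref{alg:schur} satisfies \eqref{eq:target}.
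\end{proposition}
\begin{proof}
Let $B=\fl(Q^*\widehat MQ)$ and $T'=Z^*M'Z$. The bounds $\|Q-Z\|\le\varepsilon$ and $\|\widehat M-M\|\le\varepsilon$, with two applications of (K1), give $\|B-Z^*MZ\|\le2((1+\varepsilon)^5-1)\le1/K$. Hence $\|B-T'\|\le9/K$. Since $T'$ is upper triangular, $T-T'$ is the upper triangular part of $B-T'$, and so $\|T-T'\|\le\|B-T'\|_F\le9\sqrt n/K$. It follows that
\[
 \|A-ZTZ^*\|\le\|G\|+\|M-M'\|+\|T'-T\|\le\delta/4+17\sqrt n/K\le\delta/2.
\]
In particular $\|T\|\le2$. Replacing $Z$ by $Q$ now gives
\[
 \|A-QTQ^*\|\le\delta/2+2(2\varepsilon+\varepsilon^2)\le\delta,\qquad
 \|Q^*Q-I\|\le2\varepsilon+\varepsilon^2\le\delta.\qedhere
\]
\end{proof}

\section{Precision, probability, and work}\label{sec:completion}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $N<2C_0n^4/(\delta p)$ and $n/(\delta p)>4$. By \eqref{eq:parameters}, the mantissa length and the number of levels are
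\[
 b=65\log_2N,\qquad D=35\log_2N+2.
\]
Both are $O(\log(n/(\delta p)))$ with universal constants.

Lemma~\ref{lem:regular} gives \eqref{eq:good} with probability at least $1-p$, and Proposition~\ref{prop:error} then gives both inequalities in \eqref{eq:target}. The argument includes $n=1$, where the discriminant is $1$ and the conditions on pairs of eigenvalues are empty.

Now consider an arbitrary execution. Every step is defined, and each possible output has an exactly upper triangular second factor. Choosing $N$ by doubling and drawing the $(n^2+n)\log_2N$ random bits cost $O(n^2D)$ operations. The check on $|L|$ allows at most $256n$ tests at each of the $D$ levels. Each test makes at most $D$ calls to \Solve, so step~3 costs $O(n^3D^2)$. Step~4 costs $O(n^2)$, and steps~2, 5, 6 and~7 cost $O(n^3)$. The total is $O(n^3\log^2(n/(\delta p)))$.
\end{proof}

The exponents in \eqref{eq:parameters} were chosen to make the inequalities easy to check, and we have not tried to reduce them.

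\section*{AI declaration}
This paper was written by an AI system. The proof has not been formally verified, and no numerical experiments were run.

\end{document}
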